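\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ps}{p_{\mathrm{success}}^{\mathrm{G}}}
\newcommand{\st}{\underset{\mathrm{st}}{\preceq}}

\title{A Short Proof of the Ordinal Optimisation Lower Bound\\ for the Gaussian Copula Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Chin, Rowe, Shames, Manzie and Ne\v{s}i\'{c} on the success probability of ordinal optimisation under a Gaussian copula, with the same constants and parameter ranges. By completing one square in the integral for the Mills ratio, we show that the minimum of $n$ independent standard Gaussians is stochastically dominated by $\mathcal{N}(\mu,\sigma^2)$ whenever $0<\sigma<1$ and $\mu^2\le 2(1-\sigma^2)\log(n\sigma^2)$. The argument needs no Gaussian tail estimates and no division into cases. It also yields a closed-form sample size that guarantees any prescribed success probability below one.
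\end{abstract}

\section{Introduction}

Ordinal optimisation (OO), which originates with Ho, Sreenivas and Vakili \cite{Ho1992}, treats a hard search problem by ranking candidates on noisy evaluations and keeping the few that rank best. It succeeds if at least one retained candidate is truly good enough. Chin, Rowe, Shames, Manzie and Ne\v{s}i\'{c} \cite{Chin2019} studied the probability of success when the observed and true values are linked by a Gaussian copula. Their main result \cite[Theorem 4.2]{Chin2019} is a closed-form lower bound on this probability. It holds once the sample size passes a threshold that is independent of the correlation, the target percentile and the selection size.

The same authors later placed this bound in the setting of a noisy secretary problem \cite[Theorem 4.1]{Chin2021a}, and applied it to controller tuning \cite[Theorem 1(e)]{Chin2021b}. The only proof we know of is theirs, given in \cite[Appendix B]{Chin2019} and again in \cite[Appendix C]{Chin2021a}. Its strategy is to replace the smallest observation by a Gaussian variable that stochastically dominates it. Nearly all of the work lies in verifying the dominance, which is done separately on three intervals, using exponential bounds on the Gaussian tail.

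We keep their strategy and replace the verification. Instead of estimating two tail probabilities, we compare the two hazard rates, and this takes a single inequality valid on the whole real line. Both tools are classical. One is the expression of the Mills ratio as a Laplace transform; see Baricz \cite{Baricz2008}, and Gasull and Utzet \cite[Eq.~(5)]{Gasull2013}, who trace it to Ray and Pitman. The other is that ordered hazard rates give stochastically ordered variables \cite[Section 1.B]{Shaked2007}. Each takes a line to derive, and we do so below. Our contribution is the dominance criterion obtained by combining them (Lemma \ref{lem:dominance}), which we have not seen elsewhere.

Section \ref{sec:prelim} describes the model. Section \ref{sec:main} contains the entire proof and compares it with the earlier one. Section \ref{sec:guarantee} deduces a formula for the sample size.

\section{Preliminaries}
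\label{sec:prelim}

\subsection{Notation}

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and put $Q=1-\Phi$. The Gaussian law with mean $\mu$ and variance $\sigma^2$ is $\mathcal{N}(\mu,\sigma^2)$. For real random variables, stochastic dominance $U\st V$ means that $\Pr(U>z)\le\Pr(V>z)$ for all $z\in\mathbb{R}$. Logarithms are natural. By convention $\Phi^{-1}(1)=\infty$, $\Phi(\infty)=1$, and the supremum of an empty set of probabilities is $0$.

\subsection{Problem Statement}

The following formulation is that of \cite[Section 2]{Chin2019}.

\begin{problem}[Gaussian copula OO]
\label{prob:copula}
Let $(Z_1,X_1),\dots,(Z_n,X_n)$ be independent copies of a pair $(Z,X)$ with continuous marginal distribution functions $F_Z$, $F_X$ and a Gaussian copula with correlation $\rho\in(0,1]$. That is, $\Phi^{-1}(F_Z(Z))$ and $\Phi^{-1}(F_X(X))$ are jointly Gaussian with correlation $\rho$. Sort the observed values as $Z_{1:n}\le\dots\le Z_{n:n}$, and let $X_{\langle i\rangle}$ be the true value paired with $Z_{i:n}$. For $m\in\{1,\dots,n\}$ and $\alpha\in(0,1]$, find a lower bound on
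\begin{equation}
\label{eq:success}
\ps(n,m,\alpha,\rho):=\Pr\Big(\min_{1\le i\le m}X_{\langle i\rangle}\le x_\alpha^*\Big),
\end{equation}
where $x_\alpha^*\in(-\infty,\infty]$ satisfies $F_X(x_\alpha^*)=\alpha$.
\end{problem}

Outside a null set, applying $\Phi^{-1}\circ F_Z$ and $\Phi^{-1}\circ F_X$ to the two coordinates changes neither the ranking nor which candidates meet the target percentile. We may therefore assume that
\begin{equation}
\label{eq:model}
X_i=\rho Z_i+\sqrt{1-\rho^2}\,Y_i,\qquad x_\alpha^*=\Phi^{-1}(\alpha),
\end{equation}
where $Z_1,\dots,Z_n,Y_1,\dots,Y_n$ are independent standard Gaussians.

\section{Ordinal Optimisation Under Gaussian Copula Model}
\label{sec:main}

\subsection{Success Probability Lower Bound}

The first lemma is the reduction of \cite[Lemmas 4.1 and 4.3]{Chin2019}, in the univariate form that we need.

\begin{lemma}[Reduction to the first order statistic]
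\label{lem:reduction}
Suppose that $Z_{1:n}\st W$, where $W\sim\mathcal{N}(\mu,\sigma^2)$ and $\sigma>0$. Then for all $m\in\{1,\dots,n\}$ and $\alpha,\rho\in(0,1]$,
\begin{equation}
\label{eq:general}
\ps(n,m,\alpha,\rho)\ge\ps(n,1,\alpha,\rho)\ge
\Phi\left(\frac{\Phi^{-1}(\alpha)-\rho\mu}{\sqrt{1-\rho^2+\rho^2\sigma^2}}\right).
\end{equation}
\end{lemma}

\begin{proof}
The event in \eqref{eq:success} grows with $m$, which gives the first inequality. The index of the smallest observation depends only on the $Z_i$, so $X_{\langle1\rangle}=\rho Z_{1:n}+\sqrt{1-\rho^2}\,Y$ with $Y$ standard Gaussian and independent of $Z_{1:n}$. Take $W$ independent of $Y$. Conditioning on $Y$ and using $Z_{1:n}\st W$ gives
\[
\Pr\big(X_{\langle1\rangle}\le x_\alpha^*\big)\ge\Pr\big(\rho W+\sqrt{1-\rho^2}\,Y\le x_\alpha^*\big).
\]
The variable on the right has law $\mathcal{N}(\rho\mu,\,1-\rho^2+\rho^2\sigma^2)$.
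\end{proof}

The second lemma supplies the dominating Gaussian.

\begin{lemma}[Dominance criterion]
\label{lem:dominance}
Let $\mu\in\mathbb{R}$ and $\sigma\in(0,1)$ satisfy
\begin{equation}
\label{eq:criterion}
\frac{\mu^2}{2(1-\sigma^2)}\le\log(n\sigma^2).
\end{equation}
Then $Z_{1:n}\st W$ for $W\sim\mathcal{N}(\mu,\sigma^2)$.
\end{lemma}

\begin{proof}
For every $z\in\mathbb{R}$, the Mills ratio $R=Q/\phi$ is given by
\[
R(z)=\int_0^\infty\frac{\phi(z+s)}{\phi(z)}\,ds=\int_0^\infty e^{-zs-s^2/2}\,ds.
\]
The maximum of $-\mu s-(1-\sigma^2)s^2/2$ over $s\in\mathbb{R}$ is the left-hand side of \eqref{eq:criterion}. Hence for every $t\in\mathbb{R}$,
\begin{equation}
\label{eq:mills}
R(\mu+\sigma t)=\int_0^\infty
\underbrace{e^{-\mu s-(1-\sigma^2)s^2/2}}_{\le\, n\sigma^2}\;
e^{-t(\sigma s)-(\sigma s)^2/2}\,ds\le n\sigma R(t).
\end{equation}
Since $(\log Q)'=-1/R$, the function $g(t)=\log Q(t)-n\log Q(\mu+\sigma t)$ satisfies
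\[
g'(t)=\frac{n\sigma}{R(\mu+\sigma t)}-\frac{1}{R(t)}\ge0.
\]
Also $g(t)\to0$ as $t\to-\infty$, so $g\ge0$. Thus for every $t\in\mathbb{R}$,
\[
\Pr(Z_{1:n}>\mu+\sigma t)=Q(\mu+\sigma t)^n\le Q(t)=\Pr(W>\mu+\sigma t).\qedhere
\]
\end{proof}

The theorem of Chin et al.\ follows by inserting their choice of $\mu$ and $\sigma$.

\begin{theorem}[Success probability lower bound {\cite[Theorem 4.2]{Chin2019}}]
\label{thm:main}
Consider Problem \ref{prob:copula}. For $\theta\in(0,\pi/2)$, put
\[
c_1=\frac12-\frac{\theta}{\pi},\qquad c_2=\frac{\cot\theta}{\pi-2\theta},
\]
and for $n\ge1/c_1$, put
\begin{equation}
\label{eq:parameters}
\mu_n(\theta)=-\sqrt{\frac{\log(nc_1)}{c_2}},\qquad
\sigma_n^2(\theta)=\frac{-\log\log2}{2c_2\left(\log(nc_1)-\log\log2\right)}.
\end{equation}
There is an integer $n^*(\theta)$ such that, for all $n\ge n^*(\theta)$, $m\in\{1,\dots,n\}$ and $\alpha,\rho\in(0,1]$,
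\begin{equation}
\label{eq:main}
\ps(n,m,\alpha,\rho)\ge\ps(n,1,\alpha,\rho)\ge
\Phi\left(\frac{\Phi^{-1}(\alpha)-\rho\mu_n(\theta)}{\sqrt{1-\rho^2+\rho^2\sigma_n^2(\theta)}}\right).
\end{equation}
Furthermore, with $\Theta_n=\{\theta\in(0,\pi/2):n\ge n^*(\theta)\}$, for all $n\in\mathbb{N}$ and the same $m,\alpha,\rho$,
\begin{equation}
\label{eq:optimised}
\ps(n,m,\alpha,\rho)\ge\ps(n,1,\alpha,\rho)\ge
\sup_{\theta\in\Theta_n}\Phi\left(\frac{\Phi^{-1}(\alpha)-\rho\mu_n(\theta)}{\sqrt{1-\rho^2+\rho^2\sigma_n^2(\theta)}}\right).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta$ and let $\psi=\pi/2-\theta$, so that $2c_2=(\tan\psi)/\psi>1$. Since $\log\log2<0$, we have $\sigma_n^2\sim C/\log n$ for a constant $C>0$. Therefore, as $n\to\infty$,
\[
\frac{\mu_n^2}{2(1-\sigma_n^2)}\sim\frac{\log n}{2c_2},\qquad\text{whereas}\qquad
\log(n\sigma_n^2)\sim\log n.
\]
So $\sigma_n\in(0,1)$ and \eqref{eq:criterion} hold for all $n$ beyond a threshold that depends only on $\theta$. Lemmas \ref{lem:reduction} and \ref{lem:dominance} give \eqref{eq:main}, and taking the supremum over $\Theta_n$ gives \eqref{eq:optimised}.
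\end{proof}

\begin{remark}
The last step applies to any thresholds $n^*(\theta)$ for which \eqref{eq:main} is true. In particular it applies to the least ones, which make $\Theta_n$ as large as possible. An explicit valid threshold, which the theorem does not require, is recorded in Appendix \ref{sec:explicit}.
\end{remark}

\begin{remark}
The proof works for arbitrary constants $c_1>0$ and $c_2>1/2$ in \eqref{eq:parameters}, and the restriction on $c_2$ cannot be relaxed. Indeed, for $\rho=1$ and $\alpha=\Phi(\mu_n)$, the right-hand side of \eqref{eq:main} equals $1/2$. If $0<c_2\le1/2$, however, the union bound gives, as $n\to\infty$,
\[
\ps(n,1,\alpha,1)\le n\Phi(\mu_n)\le\frac{n\phi(\mu_n)}{|\mu_n|}\le\frac{1}{c_1|\mu_n|}\to0.
\]
\end{remark}

\subsection{Comparison with the Earlier Proof}

Both proofs rest on the inequality $Q(z)^n\le Q((z-\mu_n)/\sigma_n)$ for all real $z$. In \cite[Appendix B]{Chin2019}, its two sides are estimated using an upper and a lower exponential bound on $Q$, both quoted from the literature, together with two bounds on $\log(1-p)$. The bounds on $Q$ apply only to non-negative arguments, so the line is cut at $\mu_n$ and at $0$. The two unbounded pieces each require a discriminant calculation, and the middle and right pieces each require a comparison of growth rates in $n$.

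Here, inequality \eqref{eq:mills} covers all three pieces at once. The variable $t$ appears only in the factor that integrates to $R(t)/\sigma$, so it drops out before any limit is taken. What remains is the scalar condition \eqref{eq:criterion}. The argument also proves more: the bound \eqref{eq:general} holds at every finite $n$ for every pair $(\mu,\sigma)$ admitted by Lemma \ref{lem:dominance}.

\section{High Probability Guarantees of Success}
\label{sec:guarantee}

In \cite[Section 5]{Chin2019}, a sample size achieving success probability $1-\delta$ is found by solving a quartic equation and then testing numerically that the solution is at least $n^*(\theta)$. Condition \eqref{eq:criterion} can be solved for $n$ directly.

\begin{corollary}[Closed-form sample size]
\label{cor:size}
Let $\alpha,\delta,\sigma\in(0,1)$ and $\rho\in(0,1]$. Then $\ps(n,m,\alpha,\rho)\ge1-\delta$ for all $m\in\{1,\dots,n\}$, provided that
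\begin{equation}
\label{eq:size}
n\ge\frac{1}{\sigma^2}\exp\left(
\frac{\left[\Phi^{-1}(\alpha)-\Phi^{-1}(1-\delta)\sqrt{1-\rho^2+\rho^2\sigma^2}\right]^2}{2\rho^2(1-\sigma^2)}\right).
\end{equation}
In particular, $\ps(n,m,\alpha,\rho)\to1$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Choose $\mu$ so that $\rho\mu$ is the quantity in square brackets. Then \eqref{eq:size} is \eqref{eq:criterion}, and the right-hand side of \eqref{eq:general} is $1-\delta$.
\end{proof}

Condition \eqref{eq:criterion} is only sufficient, so the numerical procedure of \cite{Chin2019} can certify smaller samples. For example, with $\alpha=\delta=0.01$, $\rho=0.9$ and $\sigma^2=0.07$, formula \eqref{eq:size} asks for about $4.5\times10^4$ candidates, while \cite[Table 1]{Chin2019} reports $16744$.

\section{Conclusion}

The Gaussian copula lower bound of \cite{Chin2019} follows, with its original constants, from one inequality for the Mills ratio and the fact that $\tan\psi>\psi$. The same inequality gives a sample size guarantee that needs no numerical test. Like the original, the bound does not improve with the selection size $m$. It would be of interest to know whether a similar comparison of hazard rates can handle the first $m$ order statistics jointly, which is an extension proposed in \cite{Chin2019}.

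\appendix

\section{An Explicit Threshold in Theorem \ref{thm:main}}
\label{sec:explicit}

This appendix is not used in the proof of Theorem \ref{thm:main}, and its constants are not optimised.

\begin{proposition}
Let $\varepsilon=1-1/(2c_2)>0$. Then \eqref{eq:main} holds whenever
\begin{equation}
\label{eq:explicit}
nc_1>\max\left\{1,\ \left(8c_1c_2/\varepsilon\right)^{2/\varepsilon}\right\}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\gamma=-\log\log2$ and $u=\log(nc_1)+\gamma>\gamma$. Then $\mu_n^2=(u-\gamma)/c_2$ and $\sigma_n^2=\gamma/(2c_2u)<\gamma/u<1$. Since $\gamma\log2=0.254\ldots>1/4$, we obtain
\[
\frac{\mu_n^2}{2(1-\sigma_n^2)}\le\frac{u}{2c_2}=(1-\varepsilon)u,
\qquad
n\sigma_n^2=\frac{e^u\,\gamma\log2}{2c_1c_2u}\ge\frac{e^u}{8c_1c_2u}.
\]
So \eqref{eq:criterion} holds if $e^{\varepsilon u}\ge8c_1c_2u$. This is the product of two inequalities. The first is $e^{\varepsilon u/2}\ge\varepsilon u$, an instance of $e^x\ge2x$. The second is $e^{\varepsilon u/2}\ge(nc_1)^{\varepsilon/2}\ge8c_1c_2/\varepsilon$, which follows from \eqref{eq:explicit}. Lemmas \ref{lem:reduction} and \ref{lem:dominance} now give \eqref{eq:main}.
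\end{proof}

\end{document}
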